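# The Parallel Cost of Matching Random-Order Double Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan et al. parallelized the double greedy algorithm for submodular maximization in two ways. One reproduces the serial output, and the other aims to stay close to its objective value. We determine, up to a logarithmic factor, how many rounds of value queries these goals require when the serial order is uniformly random and the function takes polynomially bounded integer values. We construct submodular functions on $n$ elements, with values in $\{0,\dots,n^2\}$, on which every algorithm making polynomially many queries needs $\Omega(\sqrt{n/\log n})$ rounds to come within a small absolute constant fraction of the serial objective value. The bound places no restriction on how the algorithm works. Conversely, for every submodular function with values in $\{0,\dots,M\}$, a speculative algorithm reproduces the random-order serial output exactly, using $O(\sqrt{n\log M})$ rounds and $O(n)$ queries in expectation. In the worst case over such functions, closely approximating the serial value is therefore almost as expensive as reproducing the entire serial run.

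## 1 Introduction

Graph cuts, coverage with costs, and several inference problems lead to the unconstrained maximization of a nonnegative submodular function. The randomized double greedy algorithm of Buchbinder et al. [2] obtains half of the optimum in expectation. No algorithm making polynomially many value queries guarantees a larger constant [3].

Double greedy decides on the elements one at a time. Pan et al. [1] treat these decisions as database transactions and run them concurrently. Their algorithm CC-2g returns the serial output but stalls whenever a transaction fails. Their algorithm CF-2g never stalls but may lose objective value. They bound both costs for max cut and for a disjoint set cover problem, and they compare both algorithms experimentally with the serial run on randomly permuted inputs. Their general bound on failures becomes vacuous when all pairs of elements interact.

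Later work reached the worst-case ratio $1/2-\epsilon$ in very few rounds [4, 5, 6]. This does not settle the comparison with the serial run, which may obtain much more than half of the optimum on a given instance. There is some reason for optimism: a random order makes the greedy algorithm for maximal independent set exactly reproducible in polylogarithmic depth [7].

In this paper we show that no such result holds for double greedy, even if only its objective value is to be matched. Our contributions are:

1. We construct submodular functions with values in $\{0,\dots,n^2\}$ on which random-order double greedy beats, by a constant factor, every algorithm using $q$ queries in $c\sqrt{n/\ln q}$ rounds. Here $c>0$ is an absolute constant and $n\le q\le e^{cn}$.
2. We give an algorithm, Spec-2g, that reproduces the random-order serial run on any submodular function with values in $\{0,\dots,M\}$. It uses $O(\sqrt{n\log M})$ rounds and $O(n)$ queries in expectation.
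3. We show that, for values in $\{0,\dots,n^2\}$, the lower bound is tight to a factor $O(\log n)$ for every query budget $8n^2\le q\le e^{cn}$.
4. We show that the bound on the values matters. Without it, exact reproduction with polynomially many queries takes $\Omega(n/\log n)$ rounds.

Sec. 2 recalls double greedy and Sec. 3 defines the parallel model. Sec. 4 describes the hard instance and Sec. 5 the speculative algorithm. The main theorems are in Sec. 6, and the appendices contain the remaining proofs.

## 2 Submodular Maximization

Let $|V|=n$, and write $F(e\mid S)=F(S\cup e)-F(S)$ and $[a]_+=\max\{a,0\}$. A function $F:2^V\to\mathbb R$ is *submodular* if $F(e\mid S)\ge F(e\mid T)$ whenever $S\subseteq T\subseteq V\setminus e$. Equivalently,

$$F(S\cup e)+F(S\cup f)\ge F(S)+F(S\cup\{e,f\})\quad\text{for distinct }e,f\notin S. \tag{1}$$

As in [1], objective functions are nonnegative and satisfy $F(\emptyset)=0$.

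**Double greedy in random order.** The serial algorithm Ser-2g draws a uniformly random order $e_1,\dots,e_n$ and independent uniform numbers $u_e\in[0,1)$. It starts from $A=\emptyset$ and $B=V$. On reaching $e$, it computes

$$\Delta_+=F(e\mid A),\qquad \Delta_-=-F(e\mid B\setminus e),\qquad p=\frac{[\Delta_+]_+}{[\Delta_+]_++[\Delta_-]_+},$$

with $p=1$ if the denominator is zero. If $u_e<p$, it *accepts* $e$ into $A$. Otherwise it *rejects* $e$ by removing it from $B$. We write $(A^i,B^i)$ for the state after $i$ steps and $A_{Ser}=A^n$ for the output.

Submodularity gives $\Delta_++\Delta_-\ge0$. In particular, an element with $\Delta_+<0$ is always rejected.

## 3 Rounds and Serial Equivalence

We measure coordination by rounds of queries [8]. An *$(R,q)$-algorithm* asks for at most $q$ values of $F$, in at most $R$ batches. Each batch may depend on the answers to earlier batches. The algorithm may use randomness and unlimited computation, and it may output a set that it has not queried.

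One can ask a parallel algorithm to agree with Ser-2g in three successively weaker senses:

- **Execution:** given the random order and the numbers $u_e$, return $A_{Ser}$.
- **Distribution:** return a set whose distribution is close to that of $A_{Ser}$.
- **Value:** return a set whose expected value is nearly $E[F(A_{Ser})]$ or larger.

CC-2g meets the first requirement when elements take their commit positions in the randomly permuted input order. CF-2g is evaluated against the third. Our lower bound applies to all three, and our upper bound meets the first.

A scheduler that chooses its own order after inspecting $F$ can be serializable without meeting any of these requirements. We do not bound the cost of serializability in that sense, but our bound on the objective value applies to such schedulers as well.

## 4 A Chain with Timed Gates

The instance consists of groups $G_1,\dots,G_h$ and a set $C$ of *clock* elements. Each group element is secretly *good* or *bad*. The objective has three kinds of terms.

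- A *payoff* rewards choosing many good and few bad elements of a group.
- A *link* makes the good elements of $G_j$ and the bad elements of $G_{j+1}$ share a budget. Once the former have used it up, Ser-2g rejects the latter.
- A *gate* makes Ser-2g reject almost every element of $G_j$ until enough clock elements have left $B$.

The gates force Ser-2g to fill the groups in sequence, although the order is random. The links then steer it toward good elements. A parallel algorithm, in contrast, learns the labels of only one new group per round. A group of size $n/h$ has about $n/h^2$ arrivals during a $1/h$ fraction of the order, which leaves room for nearly $\sqrt n$ groups.

**Parameters.** Let $q\ge n$, and let $\eta\le1/50$ be a positive absolute constant, fixed in Appendix A. Put

$$k=2\lceil100\ln q\rceil,\qquad K=12k,\qquad h=\lfloor\eta\sqrt{n/K}\rfloor,\qquad r=\lceil4\log_2h\rceil .$$

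Assume $h\ge64$, so that $r\le h/2$. For $1\le j\le h$ define a weight, a slot length and a group size:

$$s_j=\max\{1,2^{r-(h-j)}\},\qquad \delta_j=\frac1{4h}+\frac1{8(h-j+1)^2},\qquad N_j=\lceil240K/\delta_j\rceil .$$

Let $s_{h+1}=s_h$, $t_0=0$ and $t_j=t_{j-1}+\delta_j$. Then

$$t_h<\tfrac12,\qquad s_j\le s_{j+1}\le2s_j,\qquad h^4\le s_h<2h^4,\qquad s_j=1\ \text{ for }j\le h/2. \tag{2}$$

We have $\sum_jN_j\le964Kh^2\le n/2$. Fix disjoint groups with $|G_j|=N_j$, and put $G_{h+1}=\emptyset$. The remaining $m\ge n/2$ elements form $C$. The gates use the integers

$$m_j=\lfloor m(1-t_{j-1}-\delta_j/4)\rfloor\ge1,\qquad \gamma_j=\left\lceil\frac{192\,s_jN_j}{\delta_jm}\right\rceil .$$

**The objective.** All elements of $G_1$ are good. Every other group element is independently good or bad with probability $1/2$. For a set $S$, let $x_j$ and $y_j$ count the good and bad elements of $S\cap G_j$. Put $g_j=x_j+y_j$ and $z_j=x_j-y_j$, and define

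$$Q_j=g_j(K-g_j)+[z_j-k]_+^2,\qquad \ell_j=12K^2-8Kg_j .$$

The payoff, link and gate of group $j$ are

$$P_j=\begin{cases}\min\{Q_j,\ell_j\}&\text{if }g_j\le2K,\\ \ell_j&\text{otherwise,}\end{cases}$$

$$L_j=\max\{0,\ \ 2x_j+y_{j+1}-2K,\ \ 2g_j+g_{j+1}-\tfrac72K\},$$

$$\Gamma_j=g_j\,\big[\,|S\cap C|-m_j\big]_+ .$$

The objective is

$$F(S)=\lfloor n^2/2\rfloor\,\mathbf 1\{S\ne\emptyset\}-|S\cap C|+\sum_{j=1}^h\big(s_jP_j-Ks_{j+1}L_j-\gamma_j\Gamma_j\big). \tag{3}$$

The first term offsets the gates so that $F$ stays nonnegative. With equal weights, the payoffs would be negligible beside the offset that the gates require. We therefore double the weights along the last $r$ groups and give the heaviest groups long slots, which makes their gates relatively cheap. The last payoff is then a constant fraction of the whole range.

**Lemma 4.1.** *For every labeling, $F$ is submodular, $F(\emptyset)=0$, and $F$ takes values in $\{0,\dots,n^2\}$.*

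**Lemma 4.2.** *With probability at least $1-1/n$ over the labels, the order and the numbers $u_e$,*

$$F(A_{Ser})\ge\lfloor n^2/2\rfloor-1+\tfrac{23}{48}K^2\sum_{j=1}^h s_j .$$

**Lemma 4.3.** *If $R+1\le h/2$, then with probability at least $1-1/n$ the output $S$ of any $(R,q)$-algorithm satisfies*

$$F(S)\le\theta:=\lfloor n^2/2\rfloor+K^2h+\tfrac14K^2\sum_{j=1}^h s_j .$$

These lemmas are proved in Appendices A, B and C.

## 5 Speculative Double Greedy

Suppose that $F$ takes values in $\{0,\dots,M\}$ for a known $M\ge2$, and put $\Lambda=2+\ln M$. Spec-2g guesses a window of decisions from the last committed state, then checks the guesses in parallel. An integer $d\ge1$ sets how many wrong guesses one check can repair.

> **Algorithm 1: Spec-2g**
>
> While $\nu>0$ elements are undecided, start an *epoch* consisting of the next $\lceil\nu/2\rceil$ positions, and set $w=\lceil\sqrt{\nu d/\Lambda}\rceil$. Repeat the following *phase* until the epoch is committed.
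>
> 1. Take as the window the next $w$ positions, or the rest of the epoch if that is shorter.
> 2. **Guess (one round).** For each element $e$ of the window, apply the serial rule with $u_e$ at the committed state.
> 3. **Check (one round).** For each position in the window, consider all decision sequences on the earlier window positions that differ from the guesses in fewer than $d$ places. For each sequence, query the four values that determine $\Delta_+$ and $\Delta_-$ at that position.
> 4. **Commit.** Replay Ser-2g from these answers. Stop at the end of the window, or just after correcting the $d$-th wrong guess.

Every committed decision is computed at the true serial state, so Spec-2g always returns $A_{Ser}$. Its speed depends on how much the thresholds move. For an element $e$ that is undecided after step $i$, let $p_e(i)$ be its threshold at the state $(A^i,B^i)$.

**Lemma 5.1.** *On every serial run and for every $e$, we have $\sum_i|p_e(i)-p_e(i-1)|\le\Lambda$, where the sum is over the steps before $e$ is processed.*

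Intuitively, both gains of $e$ only decrease, and a positive integer gain can be halved at most $\log_2M$ times. Appendix D gives the proof.

## 6 Analysis

### 6.1 The cost of matching the serial value

**Theorem 6.1.** *There are absolute constants $\varepsilon,c>0$ such that the following holds for all sufficiently large $n$ and all $n\le q\le e^{cn}$. There are a number $\theta$ and a distribution over submodular functions $F:2^V\to\{0,\dots,n^2\}$ with $F(\emptyset)=0$ for which:*

1. *random-order Ser-2g obtains value at least $\theta+\varepsilon n^2$ with probability at least $1-1/n$;*
2. *every $(R,q)$-algorithm with $R\le c\sqrt{n/\ln q}$ obtains value at most $\theta$ with probability at least $1-1/n$.*

*Proof.* Use the functions (3). Since $K\le2500\ln q$, a sufficiently small $c$ ensures that $h\ge64$ and $R+1\le h/2$. Lemmas 4.1–4.3 then apply. By (2), the bounds in Lemmas 4.2 and 4.3 differ by at least

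$$\tfrac{11}{48}K^2h^4-K^2h-1\ \ge\ \tfrac15K^2h^4\ \ge\ \tfrac{\eta^4}{80}\,n^2,$$

where the last step uses $h\ge\frac\eta2\sqrt{n/K}$. Take $\varepsilon=\eta^4/80$. □

Giving the algorithm the serial order and the numbers $u_e$ does not help it, because they are independent of $F$.

**Corollary 6.2.** *Let $n,q,R$ be as in Theorem 6.1. For every $(R,q)$-algorithm with output $S$, each of the following holds for some $F$ in the family:*

- *$E[F(S)]\le(1-\varepsilon/2)\,E[F(A_{Ser})]$;*
- *the total variation distance between $S$ and $A_{Ser}$ is at least $1-2/n$.*

*Moreover, an algorithm that makes at most $q$ queries and samples $A_{Ser}$ exactly on every $F$ in the family needs $\Omega(\sqrt{n/\log q})$ expected rounds on one of them.*

*Proof.* Averaged over $F$, we have $E[F(S)]\le\theta+n$ and $E[F(A_{Ser})]\ge\theta+\varepsilon n^2-n$. For large $n$ the difference is at least $\varepsilon n^2/2\ge(\varepsilon/2)E[F(A_{Ser})]$. This gives the first claim for some $F$. The second follows by averaging the probabilities of the event that the value exceeds $\theta$.

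For the last claim, stop the sampler after $\lfloor c\sqrt{n/\ln q}\rfloor$ rounds. By the two parts of Theorem 6.1, it has finished by then with probability at most $2/n$. □

**Example: coordination-free execution.** When CF-2g runs in synchronous batches of $\tau$ elements, it uses $\lceil n/\tau\rceil$ rounds. If $\tau$ is at least a sufficiently large multiple of $\sqrt{n\log n}$, it loses a constant fraction of the serial value on some instance. No other decision rule using polynomially many queries and $O(1)$ rounds per batch avoids this loss.

**Example: concurrency control.** Consider a serializable protocol that commits in the given random order and makes polynomially many queries. Suppose it spends $O(1)$ rounds per batch and $O(1)$ rounds per failed transaction, as the batched form of CC-2g does. For such batch sizes it must fail $\Omega(\sqrt{n/\log n})$ transactions in expectation on some instance, however it computes its bounds.

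### 6.2 Scalability of Spec-2g

**Theorem 6.3.** *Let $F:2^V\to\{0,\dots,M\}$ be submodular, with $M\ge2$. Spec-2g returns $A_{Ser}$ and makes at most $8n^{d+1}$ queries. Over the random order and the numbers $u_e$, its expected number of rounds is*

$$O\big(\sqrt{(n\log M)/d}+\log n\big).$$

*For $d=1$, its expected number of queries is $O(n)$.*

The proof is in Appendix D. To compare the two theorems, take $M=n^2$ and $8n^2\le q\le e^{cn}$, and choose the largest $d$ with $8n^{d+1}\le q$. Then $d=\Theta(\log q/\log n)$, and Spec-2g takes $O(\log n\cdot\sqrt{n/\log q})$ expected rounds. This is within a factor $O(\log n)$ of the lower bound.

### 6.3 Unbounded values

Some dependence on $M$ is necessary in Theorem 6.3.

**Proposition 6.4.** *For large $n$, there is a distribution over nonnegative integer-valued submodular functions, with $F(\emptyset)=0$ and values at most $2^{O(n\log n)}$, with the following property. Let $q\ge n$. Any $(R,q)$-algorithm that is given the random order and the numbers $u_e$, and returns $A_{Ser}$ with probability at least $1/2$, has $R+1=\Omega(n/\log q)$.*

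The proof, in Appendix E, is by pointer chasing. Unlike Theorem 6.1, this proposition concerns only reproduction of the execution.

## 7 Related Work

**Similar problem:** Chen, Feldman and Karbasi [4] and Ene, Nguyen and Vladu [5] obtain $1/2-\epsilon$ of the optimum in $O(\epsilon^{-1}\log\epsilon^{-1})$ rounds. Ene and Nguyen [6] reduce this to a constant number in expectation and $O(\log\epsilon^{-1})$ on every run, and prove the latter bound optimal. Theorem 6.1 shows that the round complexity becomes polynomial in $n$, at constant accuracy, when the benchmark is the value that random-order double greedy actually obtains. Polynomial round lower bounds are known for monotone maximization under a cardinality constraint, at accuracy tending to zero [9], and for submodular minimization [10, 11]. We know of no earlier polynomial lower bound for matching random-order double greedy.

**Similar approach:** Revealing one hidden layer per round is the method of [8, 9, 10], and [9] also couples consecutive layers. The quadratic $Q_j$ is adapted from Feige, Mirrokni and Vondrák [3]. Hiding a set inside a minimum of linear functions follows Svitkina and Fleischer [12]. The additional task here is to make one fixed algorithm, which sees each element once in random order, traverse the whole chain and profit from it. The gates, shared budgets and weight schedule serve that purpose.

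Spec-2g is a form of optimistic concurrency control [13]. Guessing and checking along a random order was used for parallel sampling by Anari, Gao and Rubinstein [14]. Our analysis follows their outline, with Lemma 5.1 in place of their entropy argument.

## 8 Conclusion and Future Work

For polynomially bounded integer-valued submodular functions and polynomially many queries, matching random-order double greedy takes $\sqrt n$ rounds up to logarithmic factors. This holds for its execution, for its output distribution, and for a sufficiently close constant-factor approximation of its value.

The constant $\varepsilon$ in Theorem 6.1 is very small, and we have not optimized it. The best fraction of the serial value attainable in polylogarithmically many rounds lies between $1/2-o(1)$, by [6], and $1-\varepsilon/2$. Determining it is open. So are the remaining factor of $\log n$ and the exact dependence on $M$ between the polynomial and exponential ranges.

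## A Proof that the instance is valid (Lemma 4.1)

We use a standard rule [15]: *if $f$ and $f'$ are submodular and $f-f'$ is nondecreasing, then $\min\{f,f'\}$ is submodular.* The submodular inequality for $X,Y$ is immediate when the same function attains the minimum at both sets. Otherwise it follows from

$$f(X)+f'(Y)\ge f(X\cap Y)+f(X\cup Y)-(f-f')(Y)\ge f(X\cap Y)+f'(X\cup Y).$$

This uses the hypotheses only on the four sets involved. Note also that each marginal of $\min\{f,f'\}$ is at least the smaller of the corresponding marginals of $f$ and $f'$.

**Lemma A.1.** *The payoffs and links have the following properties.*

- *(a) $P_j$ is submodular, its marginals on $G_j$ lie in $[-8K,K-1]$, and $P_j\le\frac43K^2$.*
- *(b) Suppose $x_j\le K$ and $y_j\le k$. Then $P_j\ge x_jK/2$. If also $x_j<K$, adding a good element of $G_j$ raises $P_j$ by at least $K/2$.*
- *(c) $-L_j$ is submodular. The marginals of $L_j$ lie in $[0,2]$ on $G_j$ and in $[0,1]$ on $G_{j+1}$.*
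- *(d) If $2x_j+y_{j+1}\le2K$, $y_j\le k$ and $x_{j+1}\le K$, then $L_j=0$.*

*Proof.* (a) Drop the index $j$. For two elements of the group, the second difference of $g(K-g)$ is $-2$. That of $[z-k]_+^2$ is at most $2$ if their labels agree, and at most $0$ otherwise. Hence $Q$ is submodular.

At a set with $g\le2K-1$, the marginals of $Q$ on the group are at least $K-4g-1>-8K$. So $Q-\ell$ is nondecreasing on sets with $g\le2K$. The rule gives (1) for $P$ whenever all four sets have $g\le2K$.

For $g\in\{2K-1,2K\}$ we have $Q\ge-2K^2\ge\ell$. Thus $P=\ell$ whenever $g\ge2K-1$, which covers the remaining cases of (1).

The marginals of $P$ are at least $-8K$ in both regions. By submodularity they are at most their value $K-1$ at the empty set. Finally, $Q\le Kg$, so $P\le\min\{Kg,\ell\}\le\frac43K^2$.

(b) For $g\le\frac43K$ we have $Q\le Kg\le\ell$, so $P=Q$ on all the sets in question. Adding a good element raises $Q$ by at least

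$$(K-2g-1)+\big(2(z-k)+1\big)=K-4y-2k\ge K/2 .$$

At $x=0$ we have $Q=y(K-y)\ge0$. Adding the good elements one at a time gives $P\ge xK/2$.

(c) The function $-L_j$ is the minimum of three affine functions whose coefficient vectors decrease coordinatewise in the order listed. Apply the rule twice. The bounds on the marginals follow from the coefficients.

(d) The second entry in $L_j$ is nonpositive. The third equals the second plus $2y_j+x_{j+1}-\frac32K$, and this added quantity is at most $2k-K/2<0$. □

*Proof of Lemma 4.1.* The marginal of $\Gamma_j$ is $[|S\cap C|-m_j]_+$ on $G_j$ and $g_j\mathbf 1\{|S\cap C|\ge m_j\}$ on $C$. Both are nondecreasing in $S$, so $-\Gamma_j$ is submodular. Thus every term of (3), with its sign, is submodular. Each is also integer-valued and zero at $\emptyset$.

For $S\neq\emptyset$, Lemma A.1 and $s_{j+1}\le2s_j$ give

$$\lfloor n^2/2\rfloor-F(S)\le n+13K\sum_js_jN_j+m\sum_j\gamma_jN_j .$$

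We have $N_j\le241K/\delta_j$, $\ m\gamma_j\le192s_jN_j/\delta_j+m$, and $m\sum_jN_j=m(n-m)\le n^2/4$. The right side is therefore at most

$$n+n^2/4+O\Big(K^2\sum_js_j\delta_j^{-3}\Big).$$

Use $\delta_j\ge1/(4h)$ for the groups with $s_j=1$, and $\delta_j\ge1/(8(h-j+1)^2)$ for the others. This gives

$$\sum_js_j\delta_j^{-3}\le h(4h)^3+2^r\sum_{i\ge0}2^{-i}\,8^3(i+1)^6=O(h^4).$$

The implied constants are absolute and do not depend on $\eta$, while $K^2h^4\le\eta^4n^2$. Hence $F\ge0$ once $\eta$ is a small enough constant.

In the other direction, $\sum_js_j\le5h^4$, so $F\le n^2/2+\frac{20}3K^2h^4\le n^2$. □

## B Proof of the bound for Ser-2g (Lemma 4.2)

Generate the order by giving the elements independent uniform arrival times in $[0,1]$. Call $e\in G_j$ *eager* if it is good, arrives in $(t_j-\delta_j/2,\,t_j]$, and has $u_e<1/30$. For each $j$ consider the following events.

- **(E1)** At least $m_j+\delta_jm/8$ clock elements arrive after $t_{j-1}$, and at most $m_j-1$ arrive after $t_j-\delta_j/2$.
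- **(E2)** At most $k-1$ elements of $G_j$ have $u_e<k/(2N_j)$.
- **(E3)** At least $K$ elements of $G_j$ are eager.

Since $\delta_jm\ge n/(8h)\ge16$, event (E1) fails only if one of its two binomial counts deviates from its mean, in the relevant direction, by at least $\delta_jm/8$. By Hoeffding's inequality this has probability at most

$$2e^{-\delta_j^2m/32}\le2e^{-n/(1024h^2)}\le2e^{-K}.$$

The count in (E2) is binomial with mean $k/2$. The count in (E3) is binomial with mean at least $N_j\delta_j/120\ge2K$. By Chernoff bounds, these events fail with probability at most $e^{-k/6}$ and $e^{-K/4}$ respectively.

All the events therefore hold with probability at least $1-4he^{-k/6}\ge1-1/n$. Assume that they do. The rest of the proof is deterministic, and $x_j,y_j,g_j$ refer to the current set $A$.

**Step 1: at most one clock element is accepted.** Once $A\ne\emptyset$, each clock element has $\Delta_+\le-1$ and is rejected. Hence $|A\cap C|\le1\le m_j$ throughout. The gates then contribute nothing to $\Delta_+$ for group elements. If $A\ne\emptyset$, every $e\in G_j$ has $\Delta_+\le(K-1)s_j$.

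**Step 2: $g_j\le k$ up to time $t_{j-1}$.** Let $e\in G_j$ arrive by time $t_{j-1}$, with $A\ne\emptyset$. The set $B$ contains every element that has not yet arrived. By (E1), gate $j$ contributes at least $\gamma_j\delta_jm/8\ge24s_jN_j$ to $\Delta_++\Delta_-$. Every other term of (3) contributes a nonnegative amount, because it is submodular. Therefore

$$p\le\frac{[\Delta_+]_+}{\Delta_++\Delta_-}\le\frac{Ks_j}{24s_jN_j}=\frac k{2N_j}.$$

By (E2), at most $k-1$ such elements are accepted. At most one further element is accepted while $A$ is empty.

**Step 3: no budget is exceeded.** We claim that at all times

$$2x_j+y_{j+1}\le2K\qquad(1\le j\le h). \tag{4}$$

Suppose that $A$ satisfies (4) and $A\cup e$ violates it for some $j$. Then $A\ne\emptyset$ and $e\in G_j\cup G_{j+1}$. Adding $e$ moves the second entry of $L_j$ from at most $0$ to at least $1$, and raises the third entry by at least $1$. So $L_j$ rises by at least $1$. All links are nondecreasing, which gives

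$$\Delta_+\le(K-1)s_{j+1}-Ks_{j+1}<0 .$$

Thus $e$ is rejected, proving (4). In particular, $x_j\le K$ at all times.

**Step 4: the groups fill in sequence.** We prove by induction on $j$ that

$$x_j\ge K-k/2\quad\text{at time }t_j. \tag{5}$$

Since $A$ only grows, (4) and (5) imply that $y_{j+1}\le k$ at all times. Also $y_1=0$. So in proving (5) for $j$, we may assume that $y_i\le k$ at all times for every $i\le j$.

Suppose that (5) fails. As $k$ is even, $x_j\le K-k/2-1$ up to time $t_j$. Let $e\in G_j$ be eager.

When $e$ arrives, $y_{j+1}\le k$ by Step 2 (trivially so if $j=h$). Hence both $A$ and $A\cup e$ satisfy (4). By Lemma A.1(d), the link $L_j$ vanishes on both sets, and so does $L_{j-1}$ if $j>1$. Lemma A.1(b) now gives $\Delta_+\ge Ks_j/2$.

By (E1) and Step 1, $|B\cap C|\le m_j$ at this time, so the gate contributes nothing to $\Delta_-$. The first term of (3) contributes at most $0$. By Lemma A.1(a) and (c),

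$$\Delta_-\le8Ks_j+2Ks_{j+1}+Ks_j\le13Ks_j .$$

Thus $p\ge1/27>u_e$, and $e$ is accepted. This holds for every eager element of $G_j$. By (E3), $x_j\ge K$ at time $t_j$, a contradiction.

**Step 5: the final value.** The output satisfies (4), and it has $y_j\le k$ and $\frac{23}{24}K\le x_j\le K$ for every $j$. All links vanish by Lemma A.1(d), and all gates vanish by Step 1. Lemma A.1(b) gives $P_j\ge\frac{23}{48}K^2$. Substituting in (3), with $|A\cap C|\le1$, proves the lemma. □

## C Proof of the bound for parallel algorithms (Lemma 4.3)

Define $\bar P_j$ by deleting the term $[z_j-k]_+^2$ from the definition of $P_j$. Define $\bar L_j$ by deleting the second entry of the maximum in $L_j$. Neither function depends on the labels, and $\bar P_j\le K^2/4$.

**Lemma C.1.** *For a fixed set $S$ and $j\ge2$, each of the events $P_j(S)\ne\bar P_j(S)$ and $L_j(S)\ne\bar L_j(S)$ has probability at most $e^{-k/48}$.*

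*Proof.* For independent uniform signs $\sigma_i$, Hoeffding's inequality gives $\Pr[\sum a_i\sigma_i\ge t]\le\exp(-t^2/(2\sum a_i^2))$.

The first event requires $g_j\le2K$ and $z_j>k$. Its probability is at most $e^{-k^2/(4K)}=e^{-k/48}$.

For the second event, put $\alpha=2x_j+y_{j+1}$ and $\beta=2y_j+x_{j+1}$. Their sum $Z=2g_j+g_{j+1}$ does not depend on the labels. The event requires $\alpha>2K$ and $\beta<\frac32K$. These imply $Z>2K$ and $3\alpha>4\beta$, and hence $\alpha-\beta>Z/7$.

Now $\alpha-\beta=2z_j-z_{j+1}$ is a sum of independent signs whose squared coefficients total $4g_j+g_{j+1}\le2Z$. So the probability is at most $e^{-Z/196}\le e^{-k/48}$. □

*Proof of Lemma 4.3.* Fix the algorithm's random bits. We may assume that it respects its budgets on every sequence of answers. Treat its output as one additional query, made in round $R+1$.

Let $F^{(i)}$ be (3) with $P_j,L_j$ replaced by $\bar P_j,\bar L_j$ for all $j>i$. This function depends only on the labels in $G_1,\dots,G_{i+1}$. Consider an auxiliary run in which round $i$ is answered by $F^{(i)}$.

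In this run, the queries of round $i$ depend only on the labels in $G_1,\dots,G_i$. The terms $P_j,L_j$ with $j>i$ depend only on the other labels, which are independent of these. By Lemma C.1, conditionally on the labels in $G_1,\dots,G_i$, each query $S$ of round $i$ satisfies $F(S)\ne F^{(i)}(S)$ with probability at most $2he^{-k/48}$. The expected number of such queries in the whole auxiliary run is therefore at most

$$2h(q+1)e^{-k/48}\le4nq\cdot q^{-4}\le1/n .$$

If there are none, the real run coincides with the auxiliary run, and its output satisfies $F(S)=F^{(R+1)}(S)$.

In $F^{(R+1)}$, the links, gates and clock term contribute at most $0$. Each group with $j>R+1$ has weighted payoff at most $s_jK^2/4$. The other groups have $j\le h/2$ and $s_j=1$, so their payoffs total at most $\frac43K^2\cdot\frac h2\le K^2h$. Hence $F(S)\le\theta$. □

## D Proof of the bound for Spec-2g

*Proof of Lemma 5.1.* As $A$ grows and $B$ shrinks, both gains of $e$ are nonincreasing integers bounded above by $M$. While both are positive, $p_e$ is the logistic function of $\ln\Delta_+-\ln\Delta_-$. That function is $\frac14$-Lipschitz, and each logarithm decreases by at most $\ln M$. This period contributes at most $\frac12\ln M$ to the sum.

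The step that ends this period contributes at most $1$. Afterwards, $p_e=1$ if $\Delta_-\le0$ and $p_e=0$ otherwise. The condition $\Delta_-\le0$ persists once it holds, so there is at most one more change. □

*Proof of Theorem 6.3.* Correctness was noted in Sec. 5. A window of length $v\le n$ has at most $v^{d-1}$ relevant decision sequences per position, so its phase makes at most $4v+4v^d\le8v^d$ queries. Each phase commits an element, so the total is at most $8n^{d+1}$.

Fix an epoch that starts after step $i_0$, with $\nu=n-i_0$. Its endpoints are deterministic. For a position $t$ in the epoch, put $a(t)=\max\{i_0,t-w\}$. Call $t$ *unstable* if $u_{e_t}$ lies in the smallest interval containing

$$\{p_{e_t}(i):a(t)\le i\le t-1\}.$$

This definition refers only to the serial run. Any guess for position $t$ is made at a state $(A^i,B^i)$ with $a(t)\le i\le t-1$. So a guess can be wrong only at an unstable position.

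Condition on the first $t-1$ elements and their numbers $u_e$. Then $e_t$ is uniform among at least $\nu/2$ undecided elements, and $u_{e_t}$ is an independent uniform number. The conditional probability that $t$ is unstable is at most

$$\frac2\nu\sum_{e\text{ undecided}}\ \sum_{i=a(t)+1}^{t-1}|p_e(i)-p_e(i-1)| .$$

Sum over the positions $t$ of the epoch. Each pair $(e,i)$ occurs at most $w-1$ times, and at most $\nu$ elements occur. By Lemma 5.1, the number $U$ of unstable positions satisfies

$$E[U]\le2(w-1)\Lambda .$$

Each phase commits $w$ positions, or finishes the epoch, or commits $d$ unstable positions. The expected number of phases in the epoch is therefore at most

$$\frac\nu w+1+\frac{2(w-1)\Lambda}d\le3\sqrt{\nu\Lambda/d}+1 .$$

Each phase takes two rounds, and $\nu$ at least halves between epochs. Summing gives the bound on rounds.

For $d=1$, each phase makes at most $8w$ queries. We have $w\le\nu$ and $w(w-1)\le2(w-1)^2\le2\nu/\Lambda$. The epoch thus makes at most $8(\nu+w+2w(w-1)\Lambda)\le48\nu$ queries in expectation. These bounds sum to $O(n)$. □

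## E Proof for unbounded values (Proposition 6.4)

Let $H=n^3$. Set $\xi(\emptyset)=1$, and choose independent uniform bits $\xi(S)$ for all nonempty $S$. Define

$$\Phi(S)=H^{4(n-|S|)+2\xi(S)},\qquad\Psi(S)=H^{4|S|+1},\qquad F=\Phi(\emptyset)+\Psi(\emptyset)-\Phi-\Psi .$$

Adding an element divides $\Phi$ by at least $H^2\ge2$, so $-\Phi$ satisfies (1). The function $-\Psi$ is concave in $|S|$. Hence $F$ is submodular, and $F(\emptyset)=0$. For $S\ne\emptyset$ we have $\Phi(S)+\Psi(S)\le H^{4n-2}+H^{4n+1}\le\Phi(\emptyset)$, so $F\ge0$.

Fix any order, and put $J=\lfloor n/8\rfloor$. During the first $2J$ steps we have $|A\cup e|\le n/4$ and $|B\setminus e|\ge3n/4$. It follows that $\Delta_+\in[\Phi(A)/2,\Phi(A)]$ and $\Delta_-\in[\Psi(B)/2,\Psi(B)]$. Moreover,

$$\Phi(A)/\Psi(B)=H^{4(|V\setminus B|-|A|)+2\xi(A)-1}.$$

The exponent is odd. Except with probability at most $2/H$, each step accepts exactly when it is positive.

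Define $X_0=\emptyset$. Obtain $X_t$ from $X_{t-1}$ by adding $e_{2t-1}$ if $\xi(X_{t-1})=1$, and $e_{2t}$ otherwise. By the formula above, with probability at least $1-2/n^2$,

$$A_{Ser}\cap\{e_1,\dots,e_{2J}\}=X_J .$$

It remains to show that $X_J$ is hard to find. Generate $\xi$ from a table $\zeta$ with the same distribution and independent uniform bits $b_1,\dots,b_{J-1}$, by successively overwriting the entry at $X_t$ with $b_t$. The set $X_t$ determines, and is determined by, $b_1,\dots,b_{t-1}$.

Put $\lambda=\lceil3\log_2q\rceil$, and suppose that $(R+1)\lambda\le J$. In an auxiliary run, answer round $i$ using $\zeta$ overwritten only at the sets $X_t$ with $t<i\lambda$. Treat the output's intersection with $\{e_1,\dots,e_{2J}\}$ as a query in round $R+1$.

The queries of round $i$ are independent of the bits $b_t$ with $t\ge(i-1)\lambda$. A query $S$ can equal $X_t$ only for $t=|S|$. So each query of round $i$ equals some $X_t$ with $t\ge i\lambda$ with probability at most $2^{1-\lambda}$.

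If no query does, the real and auxiliary runs agree and the algorithm misses $X_J$. Its success probability is therefore at most $(q+1)2^{1-\lambda}+2/n^2<1/2$. Success with probability $1/2$ thus requires $R+1>J/\lambda=\Omega(n/\log q)$. □
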